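# On the dependence of the cross closure on the right-hand side

Claude

*Autonomous unpublished manuscript*

## Abstract

Dash, Günlük and Morán (2016) proved that the cross closure of a rational polyhedron is a polyhedron. We study how far this result extends when an integer constraint matrix is fixed and only the right-hand side varies. In this setting the split closure always has a bounded number of facets. We show that the cross closure of a two-row continuous group relaxation with three fixed rays can have $\Omega(q)$ facets, where $q$ is the denominator of the right-hand side. This is tight: with two integer variables, the cross closure has $O(q)$ facets, and it is a polyhedron for every real right-hand side. With three integer variables polyhedrality fails. We construct a polytope with an integer constraint matrix and an irrational right-hand side whose cross closure has a parabolic section. The construction extends to $t$-branch split closures for every $t\ge2$, and to pure integer sets.

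## 1 Introduction

Cross cuts, studied by Dash, Dey and Günlük [6] and, as 2-branch split cuts, by Li and Richard [12], are obtained by imposing two split disjunctions at once. The known finiteness results for cross cuts match those for split cuts. Cook, Kannan and Schrijver [4] proved that a rational polyhedron has a polyhedral split closure. Dash, Günlük and Morán [9] proved the same for the cross closure, and later [10] for any fixed number of simultaneous splits.

Such a theorem can be improved by bounding the size of the closure, or by weakening the rationality assumption. Both have been done for related closures. Basu, Hildebrand and Köppe [2] showed that the triangle closure and the mixed-integer hull of a rational two-row continuous group relaxation have polynomially many facets. Dunkel and Schulz [11] and Dadush, Dey and Vielma [5] showed that every polytope, rational or not, has a polyhedral Gomory–Chvátal closure. On the negative side, Bhardwaj and Narayanan [3] recently constructed tetrahedra whose split closures have exponentially many facets. The entries of their constraint matrices grow with the number of facets.

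In this paper we fix the constraint matrix. Then no right-hand side, rational or irrational, can make the split closure large. We show that for the cross closure the right-hand side alone can produce exponentially many facets, and can destroy polyhedrality. We also determine the number of integer variables at which polyhedrality is lost.

### 1.1 Earlier results, main theorems, and methods

Let $A$ be an integer matrix and let
$$P(b)=\{u=(x,s)\in\mathbb R^n\times\mathbb R^l: Au\le b\},$$
where $x$ is the vector of integer variables. The *denominator* of a rational vector $b$ is the least positive integer $q$ with $qb$ integral. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $A$.

For $(\pi,\pi_0)\in\mathbb Z^n\times\mathbb Z$, the *split set* with normal $\pi$ is
$$S(\pi,\pi_0)=\{(x,s):\pi_0<\pi^Tx<\pi_0+1\}.$$
We identify it with its projection on the $x$-space when convenient. A *cross set* is a union of two split sets. The *$t$-branch split closure* of a set $P$ is the intersection of the sets
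$$\operatorname{conv}\big(P\setminus(S_1\cup\dots\cup S_t)\big)$$
over all split sets $S_1,\dots,S_t$. For $t=1$ this is the split closure $\mathrm{SC}(P)$, and for $t=2$ it is the cross closure $\mathrm{CC}(P)$. A closure is *finitely generated* if finitely many terms of the intersection suffice.

**Theorem 1** ([4] for $t=1$, [9] for $t=2$, [10] in general)**.** *The $t$-branch split closure of a rational polyhedron is finitely generated, and is a polyhedron.*

For $t=1$ this holds uniformly in the right-hand side: $\mathrm{SC}(P(b))$ has $O(1)$ facets for all real $b$. This is a variant of the results of Vielma [13] and of Dash, Günlük and Lodi [7]. We use it only for comparison, and give a short proof in Proposition 4.

Our first result shows that uniformity fails for cross cuts in the two-row model of [9, Section 6]. For an integer $q\ge10$, let $T_q$ be the set of $(x,s)\in\mathbb R^2\times\mathbb R^3_+$ satisfying
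$$x_1=1-s_1-s_2+15s_3,\qquad 2x_2=1-\tfrac1q-s_1+s_2-s_3. \tag{1}$$

**Theorem 2.** *The cross closure of $T_q$ has at least $\lfloor q/10\rfloor$ facets. Every finite list of cross sets that generates it uses the split set $\{0<Nx_1+x_2<1\}$ for each $N=1,\dots,\lfloor q/10\rfloor$.*

This number is exponential in the encoding length of (1). In comparison, the split closure of $T_q$ has $O(1)$ facets. Its triangle closure and mixed-integer hull have a number of facets polynomial in $\log q$ [2].

The next result shows that the linear growth in Theorem 2 is the worst possible with two integer variables. It also extends Theorem 1 to real right-hand sides in that case.

**Theorem 3.** *Let $A$ be an integer matrix and let $n=2$. For every real $b$, $\mathrm{CC}(P(b))$ is finitely generated and is a polyhedron. If $b$ is rational with denominator $q$, then $\mathrm{CC}(P(b))$ is generated by $O(q)$ cross sets and has $O(q)$ facets.*

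No such extension exists for three integer variables.

**Theorem 4.** *For every $t\ge2$ there are an integer matrix $A$ and integer vectors $b^0,b^1$ with the following property. For $0<\alpha<1$, the set $P(b^0+\alpha b^1)$ is a polytope in $\mathbb R^{t+3}$, and its $t$-branch split closure is a polyhedron if and only if $\alpha$ is rational. If $\alpha$ has denominator $q$, the closure has at least $\lfloor q/4\rfloor$ facets. These statements hold when all variables are integer variables, and also when only the first $t+1$ are.*

For $t=2$, Theorem 3 shows that three integer variables is the minimum for such an example. We make no minimality claim for $t\ge3$.

The proof in [9] uses Bang's plank theorem to fix one split of a cross set, and then studies the split closure of the two polyhedra that remain. We use this idea in Theorem 3. For the lower bounds we reverse it: one split is forced, and the other must cut two pieces at the same time.

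The cuts in Theorem 2 come from lattice-free triangles. The fact that the cross closure need not imply all such cuts is due to Dash, Günlük and Molinaro [8]. In Theorem 4, the first piece restricts the useful normals to a coset of a lattice. These normals cut the second piece along tangents to a parabola. Finite families of such tangents also appear in [3], where they come from a growing matrix.

## 2 Preliminaries

### 2.1 Removing split sets and cutting off vertices

The following is Lemma 12 of [9], whose proof does not use rationality.

**Lemma 1** ([9])**.** *Let $P$ be a polyhedron and let $S_1,\dots,S_t$ be split sets. If $\operatorname{conv}(P\setminus\bigcup_i S_i)$ is nonempty, then it is a polyhedron with the same recession cone as $P$.*

This hull is spanned by at most $2^t$ polyhedra, each obtained by adding $t$ inequalities to $P$. Hence, for $P=P(b)$ and $t\le2$, it is described by $O(1)$ inequalities.

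**Lemma 2** (Bang [1])**.** *If finitely many strips cover a Euclidean ball of radius $r$, then their widths add up to at least $2r$.*

The width of $S(\pi,\pi_0)$ is $1/\|\pi\|$. We also need a standard description of the points removed by a cut.

**Lemma 3.** *Let $P$ be a pointed polyhedron on which $c^Tu$ is bounded above, and let $P^>=\{u\in P:c^Tu>c_0\}$ be nonempty. Then:*

1. *every edge meeting $P^>$ has a vertex in $P^>$;*
2. *the vertices in $P^>$ induce a connected subgraph of the graph of $P$;*
3. *$P^>$ is the convex hull of those of its points that lie on vertices or edges of $P$.*

*Proof.* The maximum of $c^Tu$ on an edge is attained at a vertex, which gives (1). Every vertex is joined to the optimal face by a nondecreasing path, and that face has a connected graph. This gives (2).

For (3), let $u\in P^>$ lie in the relative interior of a face $F$ with $\dim F\ge2$. By induction on $\dim F$, it suffices to find a line through $u$ in $\operatorname{aff}F$ that meets $F$ in a bounded segment with both ends in $P^>$.

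If $c^Tu$ is constant on $F$, take a direction $d$ parallel to $F$ with $\pm d\notin\operatorname{rec}F$. Otherwise take $d\neq0$ parallel to $F$ with $c^Td=0$ and $-d\notin\operatorname{rec}F$, and perturb it slightly so that $c^Td>0$. The forward end exists because $c^Tu$ is bounded above, and it lies in $P^>$. The backward end lies in $P^>$ by continuity. ∎

### 2.2 The split closure for a fixed matrix

The decomposition by orthants in the next proof follows [13]; see also [7].

**Proposition 4.** *For every integer matrix $A$ there is a finite set $\Pi$ of normals such that, for every real $b$, $\mathrm{SC}(P(b))$ is generated by $O(1)$ split sets with normals in $\Pi$.*

*Proof.* For $\beta\in\mathbb R$, let
$$G(\beta)=\operatorname{conv}\{(p,p')\in\mathbb R^2_+:\beta-p+p'\in\mathbb Z\}.$$
Then $G(\beta)+G(\beta')\subseteq G(\beta+\beta')$. If $\phi$ is the fractional part of $\beta$, then
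$$G(\beta)=\{(p,p')\ge0:(1-\phi)p+\phi p'\ge\phi(1-\phi)\}.$$

Let $\Lambda$ be the set of real row vectors $\lambda$ with $\lambda A\in\mathbb Z^n\times\{0\}^l$. Fix $u\in P=P(b)$ and put $\sigma=b-Au$. Call $\lambda\in\Lambda$ *violated* if $(\lambda^+\sigma,\lambda^-\sigma)\notin G(\lambda b)$, where $\lambda^\pm$ are the positive and negative parts of $\lambda$. For every point of $P$ outside $S(\lambda A,\lfloor\lambda b\rfloor)$, the corresponding pair lies in $G(\lambda b)$. So if $\lambda$ is violated, this split set yields a cut that removes $u$.

Conversely, suppose $u\notin\operatorname{conv}(P\setminus S(\pi,\pi_0))$. Pad $\pi$ with zeros and write $\pi^Tu=\pi_0+\tau$, where $0<\tau<1$. No $d$ satisfies
$$\pi^Td=\tau(1-\tau),\qquad -(1-\tau)\sigma\le Ad\le\tau\sigma,$$
since $u$ would then lie between the points $u+d/\tau$ and $u-d/(1-\tau)$ of $P\setminus S(\pi,\pi_0)$. By LP duality there is $\lambda$ with $\lambda A=\pi^T$ such that $p=\lambda^+\sigma$ and $p'=\lambda^-\sigma$ satisfy $\tau p+(1-\tau)p'<\tau(1-\tau)$. Then $\lambda b=\pi_0+\phi$ with $\phi=\tau+p-p'\in(0,1)$, and
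$$(1-\phi)p+\phi p'-\phi(1-\phi)=\tau p+(1-\tau)p'-\tau(1-\tau)<0.$$
Thus $\lambda$ is violated.

Fix an orthant containing $\lambda$. The vectors in this orthant that annihilate the last $l$ columns of $A$ form a cone with finitely many integer generators, all in $\Lambda$. By splitting off integer multiples of these generators, write $\lambda$ as a sum of vectors of $\Lambda$ that lie in the same orthant and have norm $O(1)$. The quantities $\lambda^+\sigma$, $\lambda^-\sigma$ and $\lambda b$ are additive on the orthant, so one summand is violated. Its normal has norm $O(1)$, which gives $\Pi$.

Finally, by Lemma 1, a split set that contains no minimal face of $P$ yields no cut. Only $O(1)$ split sets with normals in $\Pi$ contain one. ∎

## 3 Cross Closure of a Two-row Continuous Group Set

In this section we prove Theorem 2. Put $\varepsilon=1/q\le1/10$. Write (1) as $x=f+\sum_jr_js_j$, and identify $T_q$ with $\mathbb R^3_+$.

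By Lemma 1, the hull obtained from any cross set is defined by $s\ge0$ and finitely many inequalities $\gamma^Ts\ge1$ with $\gamma\ge0$. Let $\Gamma$ be the set of all $\gamma\ge0$ for which $\gamma^Ts\ge1$ is a cross cut. Thus $\gamma\in\Gamma$ exactly when some cross set contains
$$K_\gamma=\Big\{f+\sum_jr_js_j: s\ge0,\ \gamma^Ts<1\Big\}.$$

For integers $1\le N<q$, define
$$m_N=\frac{16N}{1-N\varepsilon},\qquad \delta_N=\frac{2N\varepsilon}{2N+1-\varepsilon},\qquad S_N=\{x:0<Nx_1+x_2<1\}.$$
Both $m_N$ and $\delta_N$ increase with $N$. Let $H=\{x:0<x_2<1\}$. We use the following points of $T_q$.

| Point $s$ | Corresponding $x$ |
|---|---|
| $z^0=(1-\varepsilon/2,\ \varepsilon/2,\ 0)$ | $(0,0)$ |
| $z^1=(0,\ 1+15\varepsilon/14,\ \varepsilon/14)$ | $(0,1)$ |
| $a^N=(1-\varepsilon-1/m_N,\ 0,\ 1/m_N)$ | $(1/N,0)$ |
| $p^N=(1-\varepsilon/(2N+1),\ 0,\ 0)$ | $\frac{\varepsilon}{2N+1}(1,-N)$ |

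Every $\gamma\in\Gamma$ satisfies $\gamma^Tz^1\ge1$. Let $\Gamma'=\{\gamma\in\Gamma:\gamma^Tz^1=1\}$. On the plane $\gamma^Tz^1=1$ we use the affine coordinates
$$\delta=1-(1-\varepsilon)\gamma_1,\qquad \omega=\gamma_3-\gamma_1.$$
Substitution gives
$$\gamma^Ta^N\ge1\iff\omega\ge m_N\delta,\qquad\quad \gamma^Tp^N\ge1\iff\delta\le\delta_N, \tag{2}$$
and the cases of equality correspond. Every $\gamma\in\Gamma'$ has $\gamma_2<1$. Together with $\gamma^Tz^0\ge1$, this gives $\gamma_1>1$, and hence
$$\delta<\varepsilon\quad\text{on }\Gamma'. \tag{3}$$

We first identify the cross sets that can produce cuts in the relevant part of $\Gamma'$.

**Lemma 5.** *Let $\gamma\in\Gamma'$ have $\delta>0$ and $\omega<4$. If two split sets cover $K_\gamma$, then one is contained in $H$ and the other is $S_M$ for some $1\le M<q$. Moreover, $\omega\ge m_M\delta$ and $\delta\le\delta_M$.*

*Proof.* We have $\gamma_1<10/9$, so $\gamma_3<6$ and $\gamma_2+\gamma_3<7$. The points $s=(0,\beta,\beta)$ with $0\le\beta\le1/7$ show that $K_\gamma$ contains the segment $[1,3]\times\{(1-\varepsilon)/2\}$.

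A split set with $\pi_1\ne0$ meets a horizontal line in an open interval of length at most one. Two such intervals cannot cover this segment. So one of the two split sets has $\pi_1=0$ and meets the segment, and is therefore contained in $H$. The other one, $S=S(\pi,\pi_0)$, contains $K_\gamma\setminus H$.

The point $s=(0,1+\varepsilon,0)$ has $\gamma^Ts<1$ and corresponds to $x=(-\varepsilon,1)$. As $\gamma^Tz^1=1$, the set $S$ contains $[-\varepsilon,0)\times\{1\}$. The integer point $(0,1)$ is thus on the boundary of $S$. After negating $\pi$ if necessary, we have $\pi_2=\pi_0+1$. Now $(-\varepsilon,1)\in S$ gives $0<\pi_1\varepsilon<1$.

Since $\delta>0$, the point $s=(1-\varepsilon,0,0)$ also has $\gamma^Ts<1$. It corresponds to $x=(\varepsilon,0)$, so $\pi_0<\pi_1\varepsilon<\pi_0+1$. Hence $\pi_0=0$ and $S=S_M$ with $M=\pi_1$.

Finally, $a^M$ and $p^M$ lie outside $H\cup S_M$, and (2) applies. ∎

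Define the affine functions
$$D(\delta)=\frac{2\varepsilon-(2+\varepsilon-\varepsilon^2)\delta}{16(1-\varepsilon)},\qquad L_N(\delta)=2m_N\delta-m_N^2D(\delta).$$
The function $D$ is decreasing and $L_N$ is increasing. Direct calculation gives
$$D(\delta_N)=\delta_N/m_N,\qquad L_N(\delta_N)=m_N\delta_N,\qquad D(\varepsilon)=-\varepsilon^2/16.$$
If $N\le q/10$, then $m_N\varepsilon\le16/9$, and so
$$L_N(\varepsilon)\le\tfrac{32}{9}+\tfrac{16}{81}<4. \tag{4}$$
Let $\gamma^N$ be the point of the plane $\gamma^Tz^1=1$ with $\delta=\delta_N$ and $\omega=m_N\delta_N$.

**Lemma 6.** *Let $1\le N\le q/10$. Every $\gamma\in\Gamma'$ satisfies $\omega\ge L_N(\delta)$, with equality only if $\gamma=\gamma^N$.*

*Proof.* Suppose $\delta\le0$. As $a^1$ corresponds to an integer point, (2) gives $\omega\ge m_1\delta\ge2m_N\delta>L_N(\delta)$. If $\omega\ge4$, strict inequality follows from (3) and (4).

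In the remaining case, take $M$ from Lemma 5. Then $D(\delta)\ge D(\delta_M)\ge\delta/m_M>0$, and
$$\omega\ \ge\ m_M\delta\ \ge\ \frac{\delta^2}{D(\delta)}\ =\ L_N(\delta)+\frac{(\delta-m_ND(\delta))^2}{D(\delta)}.$$
Equality in the lemma forces $\delta=m_ND(\delta)$, whose only solution is $\delta_N$. ∎

**Lemma 7.** *If $1\le N\le q/10$, then $\gamma^N\in\Gamma'$.*

*Proof.* Write $\gamma=\gamma^N$. As $0<\delta_N<\varepsilon$, we have $1<\gamma_1<10/9$, and (4) gives $1<\gamma_3<6$. The equation $\gamma^Tz^1=1$ then gives $\gamma_2>0$ and
$$0<\frac1{\gamma_2}-1=\frac{\varepsilon(15+\gamma_3)}{14-\varepsilon\gamma_3}<2\varepsilon.$$
Since $7r_1+8r_2+r_3=0$, the set $K_\gamma$ is the interior of the triangle with vertices $v_j=f+r_j/\gamma_j$.

Let $h(x)=Nx_1+x_2$. The inequality $\gamma^Ts\ge1$ is tight at $p^N$, $a^N$ and $z^1$. It follows that:

- $v_1$ lies below the line $x_2=0$, and $h(v_1)=0$;
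- $(1/N,0)$ is in the relative interior of the edge $v_1v_3$, so $v_3$ lies above $x_2=0$, and $v_3\in H$ because $r_3$ points downwards;
- $(0,1)$ is in the relative interior of the edge $v_2v_3$, so $v_2$ lies above $x_2=1$.

Also,
$$h(v_2)=1-\big(N-\tfrac12\big)\big(\tfrac1{\gamma_2}-1\big)-\tfrac\varepsilon2\in(0,1).$$

The part of the triangle with $x_2\le0$ is spanned by $(1/N,0)$ and a portion of the edge $v_1v_2$. The part with $x_2\ge1$ is spanned by $(0,1)$ and another portion of that edge. Hence $0\le h\le1$ on both parts. A point of $K_\gamma\setminus H$ can be moved horizontally in both directions within its part, so it satisfies $0<h<1$. Therefore $K_\gamma\subseteq H\cup S_N$. ∎

*Proof of Theorem 2.* By Lemmas 6 and 7, the vectors $\gamma^N$ with $1\le N\le q/10$ are distinct extreme points of $\operatorname{conv}\Gamma$.

Take any finite list of cross sets that generates $\mathrm{CC}(T_q)$; one exists by Theorem 1. Choose an inclusion-minimal finite set $\Gamma_0\subseteq\Gamma$ of cuts from this list such that
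$$\mathrm{CC}(T_q)=\{s\ge0:\gamma^Ts\ge1\text{ for all }\gamma\in\Gamma_0\}.$$
This polyhedron is full-dimensional, so the members of $\Gamma_0$ define distinct facets.

By Farkas' lemma, $\gamma^N$ is a convex combination of vectors $\gamma+\rho$, where $\gamma\in\Gamma_0$ and $\rho\ge0$ is fixed. These vectors lie in $\Gamma$, so extremality gives $\gamma^N=\gamma+\rho$ for some $\gamma\in\Gamma_0$. As $\gamma$ and $\gamma+2\rho$ also lie in $\Gamma$, we get $\rho=0$. Thus $\gamma^N\in\Gamma_0$, which proves the bound on facets.

Apply Lemma 5 to a cross set in the list that yields $\gamma^N$. It uses some $S_M$ with $m_N\ge m_M$ and $\delta_N\le\delta_M$. Hence $M=N$. ∎

## 4 Mixed-integer Sets with Two Integer Variables

In this section we prove Theorem 3. Let $n=2$ and $P=P(b)$. If some cross set contains $P$, it alone generates the closure, so assume that none does. By Lemma 1, $c^Tu$ is then bounded above on $P$ for every cross cut $c^Tu\le c_0$.

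For such a cut, let $K\subseteq\mathbb R^2$ be the projection of $\{u\in P:c^Tu>c_0\}$, and assume $K\ne\emptyset$. The cut is obtained from a cross set exactly when that set contains $K$. We construct a list of cross sets, independent of the cut, such that one of them contains $K$.

We may assume that $P$ is pointed. To arrange this, add continuous variables $u'$ with $-u'\le u\le u'$. This changes neither $K$ nor the denominator of the right-hand side.

### 4.1 Nodes, segments and frames

By Lemma 3, $K$ is the convex hull of a connected union of $O(1)$ *segments*. A segment may be half-open, unbounded or a single point. Each segment starts at a *node*, the projection of a vertex that violates the cut. The nodes are connected by segments that join nodes. The directions of the segments come from a finite set of integer vectors that depends only on $A$.

A *frame* is a coordinate system on $\mathbb R^2$ obtained by an affine unimodular transformation. For each possible segment direction, fix a linear frame in which it is horizontal, and include the original frame as well. If $\eta>0$ is small enough in terms of $A$, one of the following holds:

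- $K$ is *thick*: it has two nonparallel segments of length more than $\eta$.
- $K$ is *thin*: in one of these frames, $x_2$ varies by less than $1/3$ on $K$.

Over all cuts, the proofs below use $O(1)$ frames, whose linear parts come from a finite set depending only on $A$. In each frame, intersect $P$ with $x_2\le0$, with $x_2\ge0$, or with $x_2\ge1$. Lemma 3 applies to these three polyhedra. So the corresponding parts $K_{\le0}$, $K_{\ge0}$ and $K_{\ge1}$ of $K$ have their own nodes and segments. A part that meets its bounding line has a node on that line.

We fix two numbers, neither of which affects the choice of frames.

- $\Delta=O(1)$ is a positive integer such that each nonhorizontal segment of each part has a direction $(\theta,1)$ with $|\theta|\le\Delta$.
- $Q\ge1$ is such that each $x$-coordinate of each vertex of the polyhedra above is either an integer or at distance at least $1/Q$ from $\mathbb Z$.

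Such a $Q$ exists for every real $b$. If $b$ has denominator $q$, Cramer's rule allows $Q=O(q)$.

For an integer $k$, let $h_k(x)=x_1+kx_2$ and $U_k=\{x:0<h_k(x)<1\}$.

**Lemma 8.** *Let $J$ be $K_{\le0}$ or $K_{\ge0}$. Suppose that $J$ meets the line $x_2=0$, lies in $|x_2|\le1/3$, and is contained in $U_k\cup U_{k+1}$. If $|k|>\Delta+2Q$, then $J\subseteq U_\kappa$, where $\kappa=\pm\Delta$ has the sign of $k$.*

*Proof.* On $J$ we have $-1/3<h_k<4/3$. If $J$ had a node off the line, some segment would join a node on the line to a node off it. Along that segment $h_k$ would change by at least $(|k|-\Delta)/Q>2$, which is impossible. So every segment starts at a point $(p,0)$ with $0<p<1$.

Let $x$ lie on such a segment, with $x\in U_j$ and $j\in\{k,k+1\}$. If $x_2=0$, then $x\in U_\kappa$. Otherwise, for some $|\theta|\le\Delta$,
$$h_j(x)-p=(j+\theta)x_2,\qquad h_\kappa(x)-p=(\kappa+\theta)x_2.$$
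So $h_\kappa(x)$ lies between $p$ and $h_j(x)$, and $x\in U_\kappa$. The claim follows by convexity. ∎

### 4.2 Covering the points that violate a cut

The first case adapts the covering of lattice-free sets by unimodular cross sets in [6].

**Lemma 9.** *There is a list of $O(Q)$ cross sets such that every thin $K$ is contained in one of them.*

*Proof.* If $K$ meets no line on which $x_2$ is a fixed integer, it lies in the horizontal unit split set containing one of its nodes. There are $O(1)$ such sets.

Otherwise, translate the frame so that $K$ meets $x_2=0$, and does so within $0<x_1<1$. This is possible because $K$ is convex and has no integer point. There are $O(1)$ such translations: the line is within $1/3$ of a node of $K$, and the interval contains a node of $K_{\le0}$. Now $|x_2|<1/3$ on $K$.

The cut is valid for $P\cap\{x_1\le0,\ x_2=0\}$. Hence there are $\mu\ge0$ and $\nu\in\mathbb R$ with
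$$c^Tu-c_0\le\mu x_1+\nu x_2\quad\text{for all }u\in P.$$
This follows from LP duality if that set is nonempty. If it is empty, it follows from strict separation and the boundedness of $c^Tu$. Since $K$ meets $x_2=0$, we have $\mu>0$. The same argument applies to $x_1\ge1$. So there are real numbers $\kappa_0,\kappa_1$ with
$$x_1+\kappa_0x_2>0\quad\text{and}\quad x_1+\kappa_1x_2<1\qquad\text{on }K.$$
For some integer $k$, one of the following holds.

1. $\kappa_1\le k\le\kappa_0$. Then $K_{\le0}\subseteq U_k$, and the rest of $K$ lies in $\{0<x_2<1\}$.
2. $\kappa_0\le k\le\kappa_1$. Then $K_{\ge0}\subseteq U_k$, and the rest of $K$ lies in $\{-1<x_2<0\}$.
3. Both $\kappa_0$ and $\kappa_1$ lie in $(k,k+1)$. At each point of $K$, the larger of $h_k,h_{k+1}$ is positive, the smaller is less than one, and they differ by less than one. Hence $K\subseteq U_k\cup U_{k+1}$.

In each case, Lemma 8 lets us assume $|k|\le\Delta+2Q$. In case 3 it is applied to both halves of $K$. ∎

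**Lemma 10.** *There is a list of $O(Q)$ cross sets such that every thick $K$ is contained in one of them.*

*Proof.* Take the initial portions of length $\eta$ of two long nonparallel segments. The midpoints of pairs of points, one from each portion, form a parallelogram in $K$. So $K$ contains a disc $B$ from a list of $O(1)$ discs, with radius bounded above and below by positive constants.

Let $K\subseteq S\cup S'$ for split sets $S,S'$. By Lemma 2, one of them, say $S$, meets $B$ and has width $\Omega(1)$. There are $O(1)$ possibilities for $S$. Enlarge $S$ so that its normal is primitive, and choose a frame with $S=\{0<x_2<1\}$.

If $K\subseteq S$, we are done. Otherwise $K$ meets a boundary line of $S$, so $S'$ is not horizontal. Write
$$S'=\{0<h<1\},\qquad h(x)=Nx_1+kx_2+k_0,\qquad N\ge1.$$
Horizontal segments in $K\setminus S$ have length at most $1/N$. We claim that
$$\text{if $K$ has a point with $x_2=-\lambda$ or $x_2=1+\lambda$, where $\lambda>0$, then }\min\{\lambda,1\}=O(1/N). \tag{5}$$
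By symmetry, consider $x_2=-\lambda$. The horizontal chord through the centre of $B$ has length $\Omega(1)$ and height $O(1)$. If it lies in $x_2\le0$, then $N=O(1)$. Otherwise the triangle spanned by the chord and the point meets $x_2=0$ in a segment of length $\Omega(\min\{\lambda,1\})$. This proves (5).

*Case 1: $K$ meets both boundary lines of $S$.* Take a node $a$ of $K_{\le0}$ on $x_2=0$ and a node $a'$ of $K_{\ge1}$ on $x_2=1$. There are $O(1)$ possible pairs. Given the pair and $N$, the conditions $h(a),h(a')\in(0,1)$ determine $k_0$ and $k$. It therefore suffices to reduce to $N=O(Q)$.

Neither $a$ nor $a'$ is integral. Let $g$ be the affine function with integer coefficients, and coefficient one on $x_1$, such that $g(a),g(a')\in(0,1)$. Both values lie in $[1/Q,1-1/Q]$. Put $\theta=h(a')-h(a)$ and $\theta'=g(a')-g(a)$. Then $|\theta|,|\theta'|<1$, and
$$g(x)-g(a)=\frac{h(x)-h(a)-\theta x_2}{N}+\theta'x_2.$$
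Suppose $N>CQ$ for a large constant $C$. By (5), $|g(x)-g(a)|=O(1/N)<1/Q$ on $K_{\le0}$. Symmetrically, $|g(x)-g(a')|<1/Q$ on $K_{\ge1}$. So $S'$ can be replaced by $\{0<g<1\}$.

*Case 2: $K$ meets only one boundary line.* Reflect and translate the frame so that this line is $x_2=0$ and $K$ meets it within $0<x_1<1$. As before, there are $O(1)$ choices. Now $K\setminus S=K_{\le0}$.

Suppose that $K$ has a point with $x_2<-1/3$. Then $N=O(1)$ by (5). Some segment of $K_{\le0}$ has vertical extent $\Omega(1)$, and $h$ changes by at most one along it. Hence $|k|\le N\Delta+O(1)=O(1)$. As $S'$ contains a node, there are $O(1)$ possibilities for it.

Otherwise $K_{\le0}$ lies in $-1/3\le x_2\le0$. For some integer $0\le j<N$,
$$S'=\{x: j/N<x_1+(k/N)x_2<(j+1)/N\}.$$
If $N=1$, then $S'=U_k$. If $N\ge2$, the interval $(j/N,(j+1)/N)$ lies in $(0,2/3)$ or in $(1/3,1)$. Then $K_{\le0}$ lies in $U_{\lfloor k/N\rfloor}$ or in $U_{\lceil k/N\rceil}$, respectively. In all cases, Lemma 8 gives $K\subseteq S\cup U_{k'}$ for some $|k'|\le\Delta+2Q$. ∎

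*Proof of Theorem 3.* By Lemmas 9 and 10, every cross cut is obtained from a member of one list of $O(Q)$ cross sets. By Lemma 1, this list generates the closure, and each member contributes $O(1)$ inequalities. The number $Q$ is finite for every real $b$, and is $O(q)$ when $b$ has denominator $q$. ∎

## 5 Closures That Are Not Polyhedral

In this section we prove Theorem 4. We first study split cuts for a union of two polytopes. We then realize their effect as a section of the closure of a single polytope.

### 5.1 Split closure of a union of two polytopes

Fix $0<\alpha<1$. We use coordinates $\xi=(y,z,v,w)$ on $\mathbb R^4$, where $y$ and $z$ are integer variables. All arguments apply whether $v,w$ are integer or continuous. Let $d=(1,0,0,-6)$ and
$$F_0=\operatorname{conv}\{0,d/2\},\qquad F_1=\{\xi:\ 4|y|\le v\le8,\ \ |z-\alpha|\le w\le1\}.$$
Define
$$R=\bigcap_{\pi,a,a'}\Big[\operatorname{conv}\big(F_0\setminus S(\pi,a)\big)+\operatorname{conv}\big(F_1\setminus S(\pi,a')\big)\Big],$$
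where $\pi$ ranges over all split normals and $a,a'$ over the integers. The two split sets in each term share their normal.

**Proposition 11.** *Let $4|y|+1\le v\le3$. The point $p=(y,\alpha,v,0)$ belongs to $R$ if and only if*
$$v\ \ge\ 2+2y^2-2(y-1+2\theta)^2\qquad\text{for all }\theta\in\{k\alpha-\lfloor k\alpha\rfloor:k\in\mathbb Z\}. \tag{6}$$

*Proof.* The point $p$ lies in the face $V=F_1\cap\{w=0\}$, on which $z=\alpha$. In the coordinates $(y,v)$, this face is the triangle with vertices $(0,0)$ and $(\pm2,8)$.

Let $0\le\theta<1$, remove the strip $-\theta<y<1-\theta$ from $V$, and take the convex hull. The result is the part of $V$ on or above the line through $(-\theta,4\theta)$ and $(1-\theta,4-4\theta)$. It is given by
$$v\ge4(1-2\theta)y+8\theta(1-\theta),$$
which is the inequality in (6).

Suppose $p\in R$. Take $\pi=(1,k,0,0)$, $a=0$ and $a'=\lfloor k\alpha\rfloor$. Then $F_0\setminus S(\pi,a)=\{0\}$, so $p\in\operatorname{conv}(F_1\setminus S(\pi,a'))$. As $V$ is a face, $p\in\operatorname{conv}(V\setminus S(\pi,a'))$. This gives (6).

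Conversely, assume (6), and fix $\pi=(\pi_y,\pi_z,\pi_v,\pi_w)$, $a$ and $a'$. The integer point $0\in F_0$ is never removed.

*Case 1: $|\pi^Td|\ne1$.* If $\pi^Td=0$, no point of $F_0$ is removed. If $m=|\pi^Td|\ge2$, then $\pi^T\xi$ is an integer at $\xi=(\lfloor m/2\rfloor/m)\,d$, and $1/3\le\lfloor m/2\rfloor/m\le1/2$. In both cases $d/6\in\operatorname{conv}(F_0\setminus S(\pi,a))$.

The point $p-d/6=(y-1/6,\alpha,v,1)$ satisfies $4|y-1/6|\le v$. It is therefore a convex combination of the integer points of $F_1$ with $w=1$, $z\in\{0,1\}$ and $(y,v)\in\{(0,0),(\pm2,8)\}$. So it belongs to $\operatorname{conv}(F_1\setminus S(\pi,a'))$, as required.

*Case 2: $|\pi^Td|=1$.* Negating $\pi$ if necessary, assume $\pi_y-6\pi_w=1$. Put $S=S(\pi,a')$. It suffices to show that $p\in\operatorname{conv}(V\setminus S)$, and we may assume $p\in S$.

If $\pi_v\ne0$, the two points obtained from $p$ by changing $v$ by $\pm1$ lie in $V\setminus S$. If $\pi_w\neq0$, then $|\pi_y|\ge5$, and the two points obtained by changing $y$ by $\pm1/5$ lie in $V\setminus S$. In both cases $p$ is their midpoint.

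Otherwise $\pi=(1,k,0,0)$. On $V$, the set $S$ is then given by an open interval of $y$-values of length one. As $p\in S$ has $|y|\le1/2$, this interval contains neither $2$ nor $-2$. If it does not contain $0$, no vertex of $V$ is removed. If it contains $0$, it equals $(-\theta,1-\theta)$ with $\theta=k\alpha-\lfloor k\alpha\rfloor$, and (6) applies. ∎

The arc $v=2+2y^2$, $|y|\le1/4$, lies in the interior of the region $4|y|+1\le v\le3$. The inequalities (6) are tangent to this parabola at the points $y=1-2\theta$.

If $\alpha$ is irrational, these points are dense in $[-1,1]$, so (6) is equivalent to $v\ge2+2y^2$. If $\alpha$ has denominator $q$, they are spaced $2/q$ apart. At least $\lfloor q/4\rfloor$ of them then lie on the arc, and at each of these exactly one inequality is tight. We obtain the following.

**Corollary 12.** *Consider the section of $R$ by the plane $z=\alpha$, $w=0$. If $\alpha$ is irrational, its boundary contains a parabolic arc. If $\alpha$ has denominator $q$, it has at least $\lfloor q/4\rfloor$ edges.*

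Theorem 6 of [9] states that the split closure of a finite union of rational polyhedra is finitely generated. Corollary 12 shows that this fails if one of two rational polytopes is translated by an irrational vector. Indeed, $F_1$ is a translate of an integral polytope, and the split closure of $(\{0\}\times F_0)\cup(\{1\}\times F_1)$ has the section $\frac12R$ at first coordinate $\frac12$.

### 5.2 From a union to a single polytope

Fix $t\ge2$. Write $F_i=\{\xi:A_i\xi\le g_i\}$ with $A_i$ integral. All entries of $g_0,g_1$ can be taken to be fixed integers, except for two entries of $g_1$, which are $\alpha$ and $-\alpha$. Both polytopes lie in the ball of radius $9$ about the origin. Choose a positive integer $M$, independent of $\alpha$, such that
$$A_i\xi\le g_i+\tfrac M2\mathbf 1\qquad\text{for }i=0,1\text{ and all }\|\xi\|\le19+2t. \tag{7}$$

Introduce integer variables $x\in\mathbb R^{t-1}$. For $e\in\{0,1\}^{t-1}$, let
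$$\ell_e(x)=\sum_{i:e_i=0}x_i+\sum_{i:e_i=1}(1-x_i).$$
We use the big-$M$ formulation
$$P_\alpha=\big\{(x,\xi):\ \ell_e(x)\ge0,\ \ A_{e_1}\xi\le g_{e_1}+M\ell_e(x)\mathbf 1\ \text{ for all }e\in\{0,1\}^{t-1}\big\}.$$
The first group of constraints bounds $x$, and the second then bounds $\xi$. So $P_\alpha$ is a polytope of the form $P(b^0+\alpha b^1)$ with $A,b^0,b^1$ integral. By (7), its fibre over $x=e$ is $F_{e_1}$.

**Proposition 13.** *The point $(\frac12\mathbf 1,\frac12\xi)$ belongs to the $t$-branch split closure of $P_\alpha$ if and only if $\xi\in R$.*

*Proof.* Suppose that the point belongs to the closure. Remove from $P_\alpha$ the $t-1$ split sets $\{0<x_i<1\}$. For a remaining point, set $e_i=0$ if $x_i\le0$ and $e_i=1$ if $x_i\ge1$. Then $\ell_e(x)\ge0$ forces $x=e$. So what remains is $\bigcup_e\{e\}\times F_{e_1}$.

Given $\pi,a,a'$, take as the last split set
$$\{a<\pi^T\xi+(a-a')x_1<a+1\}.$$
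It acts as $S(\pi,a)$ on the copies of $F_0$, and as $S(\pi,a')$ on the copies of $F_1$. A convex combination with $x_1=1/2$ gives total weight $1/2$ to each kind. Hence $\xi$ lies in the corresponding term of $R$.

Conversely, let $\xi\in R$, so that $\|\xi\|\le18$. Take any $t$ split sets. Call a split set *vertical* if its normal involves only $x$.

*Case 1: at least $t-1$ of the split sets are vertical.* Vertical split sets miss the fibres over $x=0$ and $x=\mathbf 1$. The remaining split set acts on these fibres as $S(\pi,a)$ and $S(\pi,a')$ for some $\pi,a,a'$, possibly with $\pi=0$. As $\xi\in R$, the point $(\frac12\mathbf 1,\frac12\xi)$ is in the convex hull of what remains of these two fibres.

*Case 2: at most $t-2$ of the split sets are vertical.* Their normals are orthogonal to some nonzero vector in $\mathbb R^{t-1}$. Scale this vector so that one coordinate is $1/2$, and reduce it modulo $\mathbb Z^{t-1}$. The result is a point $\hat x\in[0,1]^{t-1}$ that lies in none of the vertical split sets and has $\ell_e(\hat x)\ge1/2$ for all $e$.

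By (7), the fibre over $\hat x$ contains the ball of radius $19+2t$ about the origin. The split sets remove from this ball at most $t$ open strips, each of width at most one. The convex hull of the remaining compact set contains the ball of radius $19$. Otherwise, separation would give a ball of radius $t$ covered by the strips, contradicting Lemma 2.

The integer points $0\in F_0$ and $(0,0,0,1)\in F_1$ are not removed from any fibre over $\{0,1\}^{t-1}$. Their convex hull contains a point $(\mathbf 1-\hat x,\zeta)$ with $\|\zeta\|\le1$. As $\|\xi-\zeta\|\le19$, the point $(\hat x,\xi-\zeta)$ is also in the convex hull of the remaining points. The midpoint of these two points is $(\frac12\mathbf 1,\frac12\xi)$. ∎

*Proof of Theorem 4.* By Proposition 13, the closure of $P_\alpha$ has a planar section that is a scaled copy of the section in Corollary 12. If $\alpha$ is irrational, this section is not a polygon, so the closure is not a polyhedron. If $\alpha$ has denominator $q$, the closure is a polytope by Theorem 1. It has a planar section with at least $\lfloor q/4\rfloor$ edges, and hence at least that many facets. The argument requires only $x$, $y$ and $z$ to be integer variables, and it applies equally when $v$ and $w$ are integer variables. ∎
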